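# On the Uniqueness of Solomonoff's Universal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonoff's prior $M$ is the largest enumerable semimeasure, but there are approximable priors that are exponentially larger, and no largest one among them. Hutter asked what singles out the enumerable semimeasures and which larger classes are natural. We answer with a uniqueness theorem. Consider priors that can use arbitrary background knowledge, do not depend on its encoding, are sure of what they have been told, and obey Bayes' rule, all up to polynomial factors. We show that every approximable prior of this kind equals $M$ up to a polynomial factor, once the background knowledge includes one fixed sequence. Neither enumerability nor universality is assumed. We then drop computability altogether. Every Borel prior of this kind that is not harmed by side information is, in the same sense, a weighted geometric mean of Solomonoff priors relative to iterated halting problems. All such means occur. Thus symmetry of information characterizes Kolmogorov complexity, much as the chain rule characterizes Shannon entropy.

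## 1 Introduction

A Bayesian predictor of binary sequences is specified by a prior $\xi(x)$, the weight of the event that the data begin with $x$. Solomonoff's prior $M$ [Sol64] is enumerable and dominates every enumerable semimeasure [ZL70]. Its negative logarithm is close to the Kolmogorov complexity $K$. This makes $M$ optimal within one class, but leaves the choice of that class unexplained.

Hutter [Hut05] asked for an explanation. He compared four computability concepts and proved that, among the resulting classes, the enumerable semimeasures form the largest one dominated by an approximable semimeasure. He also noted that this answer depends on the list of classes. Approximable priors can dominate more, as Schmidhuber's cumulatively enumerable prior does [Sch02], and there is no largest class that they can dominate. He therefore raised the question of natural larger classes.

We give an answer that does not depend on a list. Like other notions of computability theory, $M$ and its competitors can be defined relative to any background knowledge $X$, supplied as an oracle. Up to factors polynomial in the lengths of the strings, $M^X$ has three properties:

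- It does not depend on how $X$ is encoded.
- It gives probability 1 to a string $x$ once $x$ has been added to the background knowledge.
- It obeys Bayes' rule $M^X(x)\,M^{xX}(y)=M^X(y)\,M^{yX}(x)$.

The last property is the Kolmogorov–Levin symmetry of information [ZL70]. Hutter uses it in [Hut05, Sec. 4] to explain why the posterior of $M$ implements Occam's razor. We call a prior with these three properties *coherent*.

Our first result is that $M$ is the only coherent approximable prior. So one cannot substantially enlarge or shrink the dominated class while keeping both approximability and coherence. Our second result replaces approximability by Borel measurability and assumes that side information does no harm. The coherent priors are then exactly the weighted geometric means of $M$ and its relativizations to the iterated halting problems. Here enumerability and the Turing jump appear in the conclusion although no hypothesis mentions them.

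Both results hold up to polynomial factors and for all oracles that contain one fixed sequence. We show that neither qualification can simply be omitted.

The closest earlier result is Shen's axiomatization of plain complexity [She82]. Taveneaux [Tav11] extended it and showed that its natural analogues fail for prefix complexity. These results have constant precision and need no oracles, but they take semicomputability as an axiom, and that is the assumption we want to explain. For Shannon entropy, it is classical that measurability and the chain rule essentially force uniqueness [Lee64, BB15]. Lang et al. [LBQF22] place Kolmogorov complexity in the same algebraic framework, as one solution of the chain rule.

Reading "natural" as "relativizing uniformly" comes from work on the uniform Martin conjecture [Lac75, Ste82, SS88, KM18]. That work classifies degrees of unsolvability, whereas we have to determine numerical values. Its finest version [KM18] finds a whole transfinite hierarchy of natural approximable objects. The use of games to study all sufficiently strong oracles goes back to Martin [Mar68] and Muchnik [Muc85]. Other borrowed ideas are credited where they are used.

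**Contents.** Section 2 collects the computability concepts and classical theorems we need. Section 3 defines coherent priors. Section 4 states the classification and discusses its hypotheses. Section 5 gives a way to turn sublinear error bounds into logarithmic ones. Section 6 uses it to reduce the problem to counters, that is, integers approximated from below. Section 7 solves the problem for counters, and Section 8 completes the proof. Section 9 concludes.

**Notation.** Strings are binary, $\ell(x)$ is the length of $x$, and $\mathcal C=\{0,1\}^\infty$ is Cantor space. We write $xy$ and $xX$ for concatenations. The *join* $X\oplus Y$ interleaves two sequences, and countably many sequences are joined using a pairing function. Strings of length $n$ are identified with $0,\dots,2^n-1$ in lexicographic order. Logarithms are binary, and $\lg n:=\log(n+2)$.

We write $a\approx b$ for $|a-b|\le c\lg n$, where $n$ bounds the lengths of the strings involved. The constant $c$ never depends on $n$, the strings or the oracles. It may depend on the function under discussion, on fixed algorithms and, unless we say otherwise, on the ordinals named.

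## 2 Computability Concepts

A *family* $F$ assigns a real number $F^X(x)$ to each oracle $X\in\mathcal C$ and string $x$. For a countable ordinal $\alpha$, we call a subset of $\mathcal C$ *$\alpha$-open* if it lies in the Borel class $\mathbf\Sigma^0_{1+\alpha}$. Thus 0-open means open. The $\alpha$-open sets are closed under countable unions, finite intersections and continuous preimages.

**Definition 1 (Computable and Borel families).** A family $F$ is

- *approximable* if $F^X(x)=\lim_t\phi^X(x,t)$ for an oracle algorithm $\phi$ that always halts with a rational output;
- *enumerable* if $\phi$ can also be chosen nondecreasing in $t$;
- *estimable* if $F$ and $-F$ are enumerable;
- *of rank $\delta$* if all sets $\{X:a<F^X(x)<b\}$ are $\delta$-open;
- *Borel* if it is of rank $\delta$ for some countable $\delta$.

The first three notions are those of [Hut05] with an oracle added. Estimable families have rank 0 and approximable families have rank 1. The families of rank $\delta$ are closed under linear combinations, and under limits that are uniform in $X$ for each $x$.

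Fix a countable ordinal $\delta$ and a well-ordering $R$ of type $\delta+1$ of a set of integers. These integers serve as names for the ordinals $\alpha\le\delta$. Let $X^{(\alpha)}$ be the $\alpha$-th Turing jump of $R\oplus X$, with joins taken at limits, and with $R$ and the name of $\alpha$ attached. For finite $\delta$ one can ignore $R$. We use two standard facts (see [AK00, Mos09]).

**(J1)** One algorithm computes $Y^{(\beta)}$ from $X^{(\alpha)}$, given the name of $\beta\le\alpha$ and a program that computes $Y$ from $X$.

**(J2)** Sets $S_0,S_1,\dots$ are all $\alpha$-open iff, for some $P\in\mathcal C$, the relation $Z\in S_i$ is semidecidable with oracle $(P\oplus Z)^{(\alpha)}$. One machine serves for all such sequences of sets, since its program can be stored in $P$.

In particular, a family of rank $\delta$ can be computed to any precision from $(P\oplus X)^{(\delta)}$ for some $P$. We also need three theorems of descriptive set theory.

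**(D1)** If two players alternately write bits forever and the winning condition is Borel, one of them has a winning strategy [Mar75].

**(D2)** For Borel $S,T\subseteq\mathcal C$ there is a continuous $\varphi:\mathcal C\to\mathcal C$ with $S=\varphi^{-1}(T)$ or $T=\mathcal C\setminus\varphi^{-1}(S)$ (Wadge's lemma, [Kec95, 21.14]).

**(D3)** Any countably many $\alpha$-open sets are open in some Polish topology on $\mathcal C$ that refines the usual one and consists of $\alpha$-open sets (Kuratowski, [Kec95, 22.18]).

We code a strategy by its table of moves, so that it is an element of $\mathcal C$.

## 3 Coherent Priors

A *recoding* is an algorithm $\Phi$ that produces an infinite sequence $\Phi(i,X)$ for every integer $i\ge0$ and every $X\in\mathcal C$. We call $i$ the *advice*. Several integers can be packed into one piece of advice.

We say that $X$ *contains* $Y$ if $Y=\Phi(i,X)$ for a fixed recoding $\Phi$ and advice bounded by a fixed polynomial in $n$. Constants in the resulting estimates may depend on $\Phi$ and the polynomial. We write $X\equiv Y$ if each contains the other. For example, $xX$ contains $X$, with advice $\ell(x)$. If $X$ contains $A$, then $X\equiv A\oplus X$.

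For every family we put $F^X(y|x):=F^{xX}(y)$.

**Definition 2 (Information functions).** An *information function* is a Borel family $F$ with $|F^X(x)|=O(\ell(x)+1)$, uniformly in $X$, that has the following properties.

**(I)** *Invariance.* For all recodings $\Phi,\Psi$ there is a $c$ such that
$$|F^X(x)-F^Y(x)|\le c\lg(\ell(x)+i)\quad\text{whenever }Y=\Phi(i,X)\text{ and }X=\Psi(i,Y).$$

**(C)** *Certainty.* $F^X(x|x)\approx0$.

**(S)** *Symmetry.* $F^X(x)+F^X(y|x)\approx F^X(y)+F^X(x|y)$.

The information functions form a real vector space. We say that $F\approx G$ *on a cone* if there is an $A\in\mathcal C$ with $F^{A\oplus Z}(x)\approx G^{A\oplus Z}(x)$ for all $Z$ and $x$. By (I), the relation then holds for all oracles containing $A$.

**Definition 3 (Coherent priors).** A *prior* is a family $\xi$ such that, for some $c$ and all $X$ and $n$,
$$\sum_{\ell(x)=n}\xi^X(x)\le1\qquad\text{and}\qquad\xi^X(x)\ge2^{-n}(n+2)^{-c}\quad\text{for }\ell(x)=n.$$
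It is *coherent* if $h:=-\log\xi$ is an information function. It is *subadditive* if $h^X(y|x)\le h^X(y)+O(\lg n)$.

The first inequality covers both discrete and continuous semimeasures. The second says that $\xi$ is never much worse than a fair coin. Together they give
$$h\ge0\qquad\text{and}\qquad\max_{\ell(x)=n}h^X(x)\approx n.\tag{1}$$

**Lemma 4 (Chain rule).** Let $F$ be an information function.

*i)* If $X$ contains $x0^\infty$, then $F^X(x)\approx0$.

*ii)* $F^X(xy)\approx F^X(x)+F^X(y|x)$.

**Proof.** (i) We have $X\equiv xX$, so (I) and (C) apply.

(ii) Apply (S) to $x$ and $xy$ with oracle $X$. Since $F^X(x|xy)\approx0$ by (i), we get $F^X(xy)\approx F^X(x)+F^{xX}(xy)$. Now apply (S) to $y$ and $xy$ with oracle $xX$. Both conditional terms are $\approx0$ by (i), so $F^{xX}(xy)\approx F^{xX}(y)$. $\Box$

For a coherent prior, then, the posterior $\xi^X(xy)/\xi^X(x)$ agrees up to a polynomial factor with the prior $\xi^{xX}(y)$ of someone who knew $x$ from the start.

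Let $K_\alpha^X$ and $M_\alpha^X$ be prefix complexity and Solomonoff's prior with oracle $X^{(\alpha)}$. By (J1), $K_\alpha^X(y|x)$ agrees up to $O(\lg n)$ with the usual conditional complexity relative to $X^{(\alpha)}$. The standard estimates
$$K\approx-\log M,\qquad K(x)\le\ell(x)+O(\lg n),\qquad K(y|x)\le K(y)+O(1)$$
and symmetry of information hold with constants independent of the oracle [LV97]. Invariance follows from (J1). Hence $K_\alpha\approx-\log M_\alpha$ is an information function of rank $\alpha+1$, *with constants independent of $\alpha$*. It follows that $\sum_\alpha p_\alpha K_\alpha$ is an information function whenever $\sum_\alpha|p_\alpha|<\infty$.

## 4 Classification of Coherent Priors

**Theorem 5 (Uniqueness of the universal prior).**

*o)* If $p_\alpha\ge0$ and $\sum_{\alpha<\delta}p_\alpha=1$, then $\prod_{\alpha<\delta}(M_\alpha)^{p_\alpha}$ is a coherent subadditive prior.

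*i)* For every coherent approximable prior $\xi$ there are $A\in\mathcal C$ and $c$ such that, for all $Z$, all $n$ and all $x$ of length $n$,
$$(n+2)^{-c}\,M^{A\oplus Z}(x)\;\le\;\xi^{A\oplus Z}(x)\;\le\;(n+2)^{c}\,M^{A\oplus Z}(x).$$

*ii)* For every information function $F$ of finite rank $d$ there are reals $s_0,\dots,s_{d-1}$ with $F\approx\sum_{j<d}s_jK_j$ on a cone.

*iii)* For every coherent subadditive prior $\xi$ of rank $\delta$ there are unique $p_\alpha\ge0$ with $\sum_{\alpha<\delta}p_\alpha=1$ such that
$$-\log\xi\;\approx\;\sum_{\alpha<\delta}p_\alpha K_\alpha\quad\text{on a cone.}$$

**Table 6 (Coherent priors by computability class).** Priors are identified if they agree on a cone up to polynomial factors. The last two rows assume subadditivity. The first row follows from (1) and part (ii) with $d=0$.

| class | coherent priors |
|---|---|
| estimable | none |
| enumerable | $M$ |
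| approximable | $M$ |
| estimable from the $d$-th jump | geometric means of $M_0,\dots,M_{d-1}$ |
| Borel | geometric means of countably many $M_\alpha$ |

Part (i) answers Hutter's question in both directions. On a cone and up to polynomial factors, a coherent approximable prior dominates all enumerable semimeasures, and it dominates nothing that $M$ does not. If it is used for sequential prediction, its cumulative logarithmic loss is within $O(\lg n)$ of that of $M$ on *every* sequence.

The proper means in (iii) disappear if the prior has to measure the length of actual descriptions.

**Corollary 7 (Priors with short descriptions).** Let $\xi=2^{-h}$ be coherent and subadditive. Suppose that for all $X$ and $x$ there is a string $z$ with $\ell(z)\le h^X(x)+O(\lg\ell(x))$ and $h^X(x|z)\approx0$. Then $h\approx K_\alpha$ on a cone, for a single $\alpha$.

The following examples show the role of the hypotheses and of the two qualifications.

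**Symmetry.** Let $\xi^X(x)$ be the sum of $2^{-K^X(e)}$ over all $e$ such that $x$ is the largest string of its length in the $e$-th $X$-enumerable set. This is in the spirit of [Sch02]. It dominates $2^{-K^X}$, so it is a prior and satisfies (C). Translating indices gives (I). The jump of $X$ computes each term and bounds the tail of the sum, so $\xi$ is approximable. But $\xi^X$ gives weight at least a positive constant to the first string of length $n$ with $K^X\ge n$. So it exceeds $M^X$ exponentially, for every oracle.

**Subadditivity.** The function $K_0-K_1+K_2$ lies between $K_2-O(1)$ and $K_0+O(1)$. After adding a constant, it defines a coherent prior with a negative coefficient.

**The polynomial factor.** Both $M$ and $2^{-K}$ are coherent, and their ratio on the strings $0^n$ is unbounded for every oracle.

**The cone.** Let $a_j$ be the first string of length $4^j$ with $K(a_j)\ge4^j$. Put $h^X(x)=\sum_{j\ge1}2^{-j}K^X(x\mid a_j)$, using ordinary conditional prefix complexity. The summands $K^X(\cdot\mid a_j)$ satisfy Definition 2 with common constants, and the jump of $X$ computes them uniformly. So $2^{-h}$ is a coherent approximable prior. With the empty oracle and $n=4^j$, however, $h(a_j)\le K(a_j)-\sqrt n+O(1)$.

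The idea of the proof is to subtract multiples of $K_0,K_1,\dots$ from $F$ so that the remainder vanishes on counters. We then show, by induction through the Borel hierarchy, that it vanishes everywhere. The obstacle is that each step of this transfinite induction adds an error. The next section provides a way to reset the error after every step.

## 5 Tasks and Amortization

In Sections 5–7, $F$ is a fixed information function.

**Definition 8 (Tasks).** An *$n$-bit task* is a Borel map $f:D\to\{0,1\}^n$ on a Borel set $D\subseteq\mathcal C$. It is *total* if $D=\mathcal C$. Its *fibers* are the sets $f^{-1}(x)$. A *pullback* of $f$ is a total task $f\circ\sigma$ with $\sigma:\mathcal C\to D$ continuous. The *norm* $\|f\|$ is the infimum of all $k\ge0$ for which some $A$ satisfies
$$|F^{A\oplus Z\oplus V}(f(Z))|\le k\qquad\text{for all }Z\in D,\ V\in\mathcal C.$$
A *helper* for $f$ is an $A$ that achieves $k=\|f\|+1$.

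Suppose that fixed recodings with advice $i$ extract from $X$ both a helper $A$ and an argument $Z\in D$. Comparing $X$ with $A\oplus Z\oplus X$ by (I) gives
$$|F^X(f(Z))|\le\|f\|+O(\lg(n+i)).\tag{2}$$
The constant does not depend on $f$.

For a total task $g$ we define its *iterates*, for $m$ a power of two, by
$$g_1=g,\qquad g_{2m}(Y)=x\,g_m(xY)\quad\text{where }x=g_m(Y).$$
If $g$ has $n$ bits, then $g_m$ has $nm$ bits. By induction, $g_m(Y)$ is determined by the values $g(yY)$ with $\ell(y)\le(m-1)n$.

**Lemma 9 (Amortization).** There is a constant $c_*$, depending only on $F$, with the following property. If $f$ is an $n$-bit task and every pullback $g$ of $f$ satisfies $\|g_m\|=o(m)$ as $m\to\infty$, then $\|f\|\le c_*\lg n$.

No uniformity in $g$ is required in the hypothesis.

**Proof.** Call a total task $g$ *$k$-hard* if there are $A\in\mathcal C$ and a sign $\varepsilon=\pm1$ with
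$$\varepsilon F^{A\oplus Y}(g(Y))\ge k\qquad\text{for all }Y.$$
We prove three claims about $n$-bit tasks, with a common constant $c\ge1$.

**(a)** *For every $k\ge0$, either $\|f\|\le k+c\lg n$ or some pullback of $f$ is $(k-c\lg n)$-hard.*

For each sign $\varepsilon$, consider the game in which player 1 writes $W$ and player 2 writes $Z\oplus V$. Player 2 wins iff $Z\in D$ and $\varepsilon F^{W\oplus Z\oplus V}(f(Z))>k$. Both games are determined by (D1).

Suppose player 2 has a winning strategy $A$ in one of them. Given $Y$, let player 1 write $W=A\oplus Y$, and let $Z\oplus V$ be the reply. Then $\sigma(Y):=Z$ is a continuous map into $D$. Since $W$ includes the strategy, $W\oplus Z\oplus V\equiv A\oplus Y$. By (I), $f\circ\sigma$ is $(k-c\lg n)$-hard.

Otherwise let $A$ be the join of winning strategies for player 1 in the two games. Given $Z\in D$ and $V$, let player 2 write $Z\oplus(A\oplus V)$. In either game the resulting oracle is $\equiv A\oplus Z\oplus V$. By (I), $|F^{A\oplus Z\oplus V}(f(Z))|\le k+c\lg n$.

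**(b)** *If $g$ is $k$-hard, then $g_m$ is $m(k-3c\lg n)$-hard.*

Since $x(A\oplus Y)\equiv A\oplus xY$, Lemma 4 gives
$$F^{A\oplus Y}(xy)\approx F^{A\oplus Y}(x)+F^{A\oplus xY}(y).$$
So if $g_m$ is $k_m$-hard, then $g_{2m}$ is $(2k_m-c\lg(2mn))$-hard, with the same $A$ and $\varepsilon$. Dividing by $2m$ and summing the losses proves the claim, because
$$\sum_{j\ge1}2^{-j}\lg(2^jn)\le\lg n+2\le3\lg n.\tag{3}$$

**(c)** *If $g$ is $k$-hard, then $\|g\|\ge k-c\lg n$.*

Take $Y$ to be a helper for $g$. Then $A\oplus Y$ contains both the helper and the argument $Y$, so (2) applies.

Now put $c_*=6c$ and suppose $\|f\|>c_*\lg n$. By (a) with $k=5c\lg n$, some pullback $g$ is $(4c\lg n)$-hard. By (b) and (c), $\|g_m\|\ge mc\lg n-c\lg(nm)$, which is not $o(m)$. $\Box$

For a Borel set $S$, let $\mathcal A(S)$ consist of all finite Boolean combinations of sets $\varphi^{-1}(S)$ with $\varphi:\mathcal C\to\mathcal C$ continuous. Call $S$ *good* if every total task $g$ with fibers in $\mathcal A(S)$ satisfies $\|g_m\|=o(m)$.

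**Lemma 10 (Good sets).**

*i)* The good sets form an algebra that contains the clopen sets and is closed under continuous preimages.

*ii)* If all pullbacks of an $n$-bit task $f$ have good fibers, then $\|f\|\le c_*\lg n$.

**Proof.** A total task $g$ with clopen fibers depends on finitely many bits. So one recoding, depending on $g$, computes $g_m(Z)0^\infty$ from $Z$ with advice $m$. By Lemma 4(i), $\|g_m\|=O(\lg m)$. Hence clopen sets are good.

If $S$ is good and $T\in\mathcal A(S)$, then $\mathcal A(T)\subseteq\mathcal A(S)$, so $T$ is good. By (D2) the algebras $\mathcal A(S)$ are linearly ordered by inclusion. So any finitely many good sets lie in $\mathcal A(S)$ for a single good $S$. This proves (i), and together with Lemma 9 it proves (ii). $\Box$

## 6 Reduction to Counters

**Definition 11 (Counters).** An *$\alpha$-counter* is a total task $u$ such that all sets $\{Z:u(Z)\ge i\}$ are $\alpha$-open. We call $F$ *$\alpha$-null* if there is a $c$ such that $\|u\|\le c\lg n$ for all $n$ and all $n$-bit $\alpha$-counters $u$.

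The aim of this section is the following theorem.

**Theorem 12 (Rigidity).** If $F$ is $\beta$-null for all $\beta<\alpha$, then there is an $A$ such that
$$|F^X(x)|=O\big(K_\alpha^X(x)+\lg n\big)\qquad\text{for all }X\text{ containing }A.$$

Call a set $S$ *$\alpha$-locally good on $U$* if $U$ is a countable union of $\alpha$-open sets, on each of which $S$ agrees with some good set. We say that *$\alpha$-gluing holds* if every set that is $\alpha$-locally good on $\mathcal C$ is good.

The main step is the next lemma. It uses the counting idea behind Barzdin's lemma [Bar68]: the number of positive answers to a list of semidecidable questions determines all the answers.

**Lemma 13 (Census).** Assume that $F$ is $\alpha$-null and that $\alpha$-gluing holds. If $S$ is $\alpha$-locally good on $U$ and agrees with a good set $G$ outside $U$, then $S$ is good.

**Proof.** Let $g$ be a total $n$-bit task with fibers in $\mathcal A(S)$. There are continuous maps $\varphi_1,\dots,\varphi_J$ such that $g(Y)$ is determined by which of the points $\varphi_j(Y)$ lie in $S$. Fix $m$, and let $\psi_1,\dots,\psi_T$ list the maps $Y\mapsto\varphi_j(yY)$ with $j\le J$ and $\ell(y)\le nm$. Then $g_m(Y)$ is determined by which of the points $\psi_t(Y)$ lie in $S$. Put
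$$u(Y):=\#\{t:\psi_t(Y)\in U\}.$$
Since $U$ is $\alpha$-open, $u$ is an $\alpha$-counter. It can be written with $N:=nm+J+1$ bits, so $\|u\|=O(\lg N)$.

For $z\in\{0,1\}^N$, let $f_z$ be the restriction of $g_m$ to $\{u=z\}$. We claim that
$$\|f_z\|\le c_*\lg N.\tag{4}$$
Let $\sigma:\mathcal C\to\{u=z\}$ be continuous, fix $t$, and put $\chi=\psi_t\circ\sigma$. The set $\chi^{-1}(S)$ is $\alpha$-locally good on $\chi^{-1}(U)$. On the complement of $\chi^{-1}(U)$ it agrees with the good set $\chi^{-1}(G)$. This complement is itself $\alpha$-open, because
$$\psi_t(\sigma(W))\notin U\iff\psi_{t'}(\sigma(W))\in U\text{ for at least }z\text{ indices }t'\ne t.$$
By $\alpha$-gluing, $\chi^{-1}(S)$ is good. The fibers of $f_z\circ\sigma$ are finite Boolean combinations of these sets, so Lemma 10 gives (4).

Let $A$ be the join of a helper for $u$ and helpers for all the $f_z$. Given $Y$ and $V$, put $X=A\oplus Y\oplus V$, $x=g_m(Y)$ and $z=u(Y)$. By (S),
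$$F^X(x)=F^X(z)+F^{zX}(x)-F^{xX}(z)+O(\lg N).$$
Both $X$ and $xX$ contain $Y$ and the helper for $u$. The oracle $zX$ contains $Y$ and the helper for $f_z$: given the advice $N$, read $z$ from the oracle and select the corresponding part of $A$. By (2), all three terms on the right are $O(\lg N)$. Hence $\|g_m\|=O(\lg N)=o(m)$. $\Box$

The induction below follows the Hausdorff–Kuratowski analysis of ambiguous Borel sets at successor steps, and Wadge's analysis [Wad83] at limit steps.

**Lemma 14 (Gluing).** If $F$ is $\beta$-null for all $\beta<\alpha$, then $\alpha$-gluing holds.

**Proof.** We use induction on $\alpha$. Let $S$ be $\alpha$-locally good on $\mathcal C$.

**Case $\alpha=0$.** By compactness, there is a finite clopen partition on each cell of which $S$ agrees with a good set. So $S$ is good by Lemma 10(i).

**Case $\alpha=\beta+1$.** We can write $\mathcal C=\bigcup_jD_j$, where each $D_j$ has $\beta$-open complement and $S$ agrees with a good set $G_j$ on $D_j$. By (D3), choose a Polish topology $\tau$ consisting of $\beta$-open sets in which all $D_j$ are closed. Let $U$ be the union of all $\tau$-open sets on which $S$ agrees with some good set. Countably many of them cover $U$, so $S$ is $\beta$-locally good on $U$.

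Suppose $U\ne\mathcal C$. The Baire category theorem, applied to the $\tau$-closed set $\mathcal C\setminus U$, gives an index $j$ and a $\tau$-open set $O$ with $\emptyset\ne O\setminus U\subseteq D_j$. By Lemma 13, the set $(S\cap U)\cup(G_j\setminus U)$ is good. It agrees with $S$ on $O$, so $O\subseteq U$, a contradiction. Hence $U=\mathcal C$, and $S$ is good by $\beta$-gluing.

**Case $\alpha$ a limit.** We can write $\mathcal C=\bigcup_{j\ge0}D_j$, where each $D_j$ is $\beta$-open for some $\beta<\alpha$ and $S$ agrees with a good set on $D_j$.

We construct countable partitions $\mathcal P_0=\{\mathcal C\},\mathcal P_1,\dots$ such that the cells of $\mathcal P_j$ are nonempty and $\beta_j$-open, for some $\beta_j<\alpha$. Given $\mathcal P_j$, use (D3) to choose a Polish topology $\tau_j$ of $\beta_j$-open sets in which its cells are open, and hence also closed. Let $d_j$ be a complete metric for $\tau_j$. Let $\mathcal P_{j+1}$ be a countable refinement of $\mathcal P_j$ such that each cell lies inside or outside $D_j$ and has diameter at most $2^{-j}$ in each of $d_0,\dots,d_j$. Its cells can be taken to be finite Boolean combinations of $D_j$, cells of $\mathcal P_j$ and balls of these metrics. So a suitable $\beta_{j+1}<\alpha$ exists.

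Call a cell $Q$ *bad* if $S\cap Q$ is not good. A bad cell $Q\in\mathcal P_j$ has a bad subcell in $\mathcal P_{j+1}$. Otherwise $S\cap Q$ would agree with a good set on every cell of $\mathcal P_{j+1}$, and would be good by $\beta_{j+1}$-gluing.

If $S$ is not good, there is therefore a decreasing sequence of bad cells $Q_j\in\mathcal P_j$. Points $Z_j\in Q_j$ form a Cauchy sequence in every $d_i$. All the limits coincide, since each $\tau_i$ refines the usual topology. The common limit $Z$ lies in every $Q_i$, since $Q_i$ is $\tau_i$-closed. Choose $j$ with $Z\in D_j$. Then $Q_{j+1}\subseteq D_j$. So $S\cap Q_{j+1}$ agrees with a good set on $Q_{j+1}$, and with $\emptyset$ on all other cells of $\mathcal P_{j+1}$. It is good by $\beta_{j+1}$-gluing, a contradiction. $\Box$

**Proof of Theorem 12.** For a program $\pi$ and a length $l$, let $f_{\pi,l}(Z)$ be the output of $\pi$ on the reference machine with oracle $Z^{(\alpha)}$, provided this output exists and has length $l$. By (J2), the fibers of this task are $\alpha$-open. So the fibers of any pullback partition $\mathcal C$ into $\alpha$-open sets. Each fiber agrees with $\mathcal C$ or $\emptyset$ on every cell of this partition, and is good by Lemma 14. By Lemma 10(ii), $\|f_{\pi,l}\|\le c_*\lg l$.

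Let $A$ be the join of helpers for all $f_{\pi,l}$. Suppose $X$ contains $A$, and let $\pi$ be a shortest program for $x$ with oracle $X^{(\alpha)}$. Then $x=f_{\pi,\ell(x)}(X)$. The advice needed to extract the helper for this task from $X$ has $O(\ell(\pi)+\lg n)$ bits. Now apply (2) with $Z=X$. $\Box$

## 7 Information in Counters

Let $\omega_\alpha^X(n)$ be the first string of length $n$ with $K_\alpha^X\ge n$. It exists by counting, and its $K_\alpha^X$-complexity is $\approx n$. We show that these strings determine the value of $F$ on all $\alpha$-counters.

**Theorem 15 (One parameter per level).** If $F$ is $\beta$-null for all $\beta<\alpha$, then $F-sK_\alpha$ is $\alpha$-null for some real $s$.

**Proof.** Take $A$ from Theorem 12, and write $\omega^X$ for $\omega_\alpha^X$. Call $x$ *$X$-climbing* if some program of length $O(\lg n)$ with oracle $X^{(\alpha)}$ prints an increasing sequence of strings of length $\ell(x)$ whose last term is $x$. The program need not halt. The string $\omega^X(n)$ is $X$-climbing: move to the next string whenever the current one is found to have complexity below $n$.

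**(a)** *If $X$ contains $A$, and $x,y$ are $X$-climbing with $K_\alpha^X(x)\approx K_\alpha^X(y)$, then $F^X(x)\approx F^X(y)$.*

We use an argument familiar from algorithmic statistics [VS17]. Run the two programs in parallel, and suppose that $x$ is printed no later than $y$. Given $y$ and the programs, we can wait until $y$ is printed and then read off $x$. So $K_\alpha^X(x|y)\approx0$. Symmetry for $K_\alpha$ gives $K_\alpha^X(y|x)\approx0$ as well. Both $xX$ and $yX$ contain $A$, so Theorem 12 gives $F^X(x|y)\approx0\approx F^X(y|x)$. The claim follows from (S).

**(b)** *There are $A'$ and a function $q$ such that $F^X(\omega^X(n))\approx q(n)$ for all $X$ containing $A'$.*

Put $q^X(n)=F^X(\omega^X(n))$. Suppose that $X\equiv Y$ and that both contain $A$. By (J1), $\omega^Y(n)$ is $X$-climbing and has $K_\alpha^X$-complexity $\approx n$. So (a) and (I) give $q^X(n)\approx q^Y(n)$.

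For each $n$ and each integer $k$, let two players write $W_1$ and $W_2$. Player 1 wins iff $q^{A\oplus W_1\oplus W_2}(n)\ge k$. These games are determined by (D1). Let $A'$ be the join of $A$ and of a winning strategy for each game. Let $q(n)$ be the largest $k$ for which player 1 has a winning strategy. It exists and is $O(n+1)$ in absolute value, by the linear bound on $F$.

Let $X$ contain $A'$, and let $k$ be $q(n)$ or $q(n)+1$. Let the losing player write $X$ against the chosen winning strategy. The resulting oracle is $\equiv X$, with $n$, $k$ and the identity of the winner as advice. The first value of $k$ gives $q^X(n)\ge q(n)-O(\lg n)$, and the second gives $q^X(n)\le q(n)+O(\lg n)$.

**(c)** *There is an $s$ with $q(n)\approx sn$.*

Take $X=A'$, $x=\omega^X(a)$, $y=\omega^{xX}(b)$ and $n=a+b$. Then $K_\alpha^X(xy)\approx n$ by the chain rule. Also $xy$ is $X$-climbing: for the current approximation $\tilde x$ to $x$, approximate $\omega^{\tilde xX}(b)$, and restart this second part whenever $\tilde x$ increases. By (a), (b) and Lemma 4,
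$$q(a+b)\approx F^X(xy)\approx F^X(x)+F^{xX}(y)\approx q(a)+q(b).$$
We finish with Hyers' doubling argument [Hye41]. By (3), the limit $\bar q(n)=\lim_j2^{-j}q(2^jn)$ exists and satisfies $\bar q(n)\approx q(n)$. It is exactly additive, so $\bar q(n)=sn$ with $s=\bar q(1)$.

**(d)** Let $u$ be an $n$-bit $\alpha$-counter. Take $P$ from (J2) for the sets $\{u\ge i\}$, and let $X=(A'\oplus P)\oplus Z\oplus V$. Then $u(Z)$ is $X$-climbing, by a program that depends only on $n$. Put $k=K_\alpha^X(u(Z))$, so that $k\le n+O(\lg n)$. By (a), (b) and (c),
$$F^X(u(Z))\approx F^X(\omega^X(k))\approx sk=sK_\alpha^X(u(Z)).$$
The constants do not depend on $u$. So $F-sK_\alpha$ is $\alpha$-null. $\Box$

## 8 Proof of Theorem 5

We need three more observations.

**Lemma 16 (Null functions).**

*i)* The $\beta$-null information functions form a vector space.

*ii)* If $\sum_{\beta<\alpha<\delta}|p_\alpha|<\infty$, then $\sum_{\beta<\alpha<\delta}p_\alpha K_\alpha$ is $\beta$-null.

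*iii)* If an information function $E$ of rank $\delta$ is $\beta$-null for all $\beta<\delta$, then $E\approx0$ on a cone.

**Proof.** (i) Given a counter, join its helpers for the two functions and apply (2) to each.

(ii) Let $u$ be an $n$-bit $\beta$-counter, and take $P$ from (J2). Then $u(Z)$ can be computed from $n$ and $(P\oplus Z)^{(\beta+1)}$. By (J1), $K_\alpha^{P\oplus Z\oplus V}(u(Z))=O(\lg n)$, with a constant independent of $u$ and of $\alpha>\beta$.

(iii) Take $A$ from Theorem 12 for $E$ and $\delta$. Take $P$ such that $E^X$ can be computed to any precision from $(P\oplus X)^{(\delta)}$. Let $X$ contain $A\oplus P$. From $n$ and $X^{(\delta)}$ we can compute a string $x^*$ of length $n$ with $|E^X(x^*)|\ge\max_{\ell(x)=n}|E^X(x)|-1$. Then $K_\delta^X(x^*)=O(\lg n)$. By Theorem 12, the maximum is $O(\lg n)$. $\Box$

**Proof of Theorem 5.**

**(o)** Coherence, subadditivity and the lower bound in Definition 3 follow from the uniform estimates at the end of Section 3. The bound on the sum holds because the geometric mean is at most $\sum_\alpha p_\alpha M_\alpha$.

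**(ii)** Suppose that $F-\sum_{i<j}s_iK_i$ is $i$-null for all $i<j$. Theorem 15 gives an $s_j$ such that $F-\sum_{i\le j}s_iK_i$ is $j$-null. By Lemma 16(i, ii), this function is still $i$-null for $i<j$. After $d$ steps we have a function of rank $d$ that is $i$-null for all $i<d$. Lemma 16(iii) applies.

**(i)** The function $h=-\log\xi$ has rank 1. By (ii), $h\approx sK_0$ on a cone. Both $h$ and $K_0$ satisfy (1), which forces $s=1$. Finally, $K_0\approx-\log M$.

**(iii)** Let $h=-\log\xi$. We construct $p_\alpha\ge0$ by recursion on $\alpha<\delta$ such that $\sum_{\beta\le\alpha}p_\beta\le1$ and
$$E_\alpha:=h-\sum_{\beta\le\alpha}p_\beta K_\beta\quad\text{is $\gamma$-null for all }\gamma\le\alpha.\tag{5}$$

At stage $\alpha$, the earlier weights are nonnegative and have sum at most 1. For $\gamma<\alpha$, the function
$$h-\sum_{\beta<\alpha}p_\beta K_\beta=E_\gamma-\sum_{\gamma<\beta<\alpha}p_\beta K_\beta$$
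is $\gamma$-null by Lemma 16. Theorem 15 and Lemma 16 now give a real $p_\alpha$ that satisfies (5). It remains to check the two inequalities.

Let $X$ be the sequence that Theorem 12 provides for $E_\alpha$ at level $\alpha+1$, and let $x=\omega_\alpha^X(n)$. This string can be computed from $n$ and $X^{(\alpha+1)}$. Hence, for every string $y$ of length at most $n$,
$$h^X(x|y)\approx\sum_{\beta\le\alpha}p_\beta K_\beta^X(x|y).\tag{6}$$
For each fixed $\beta\le\alpha$ we have $K_\beta^X(x)\approx n$. Moreover, all complexities in (6) are at most $n+O(\lg n)$, uniformly in $\beta$. Taking $y$ empty and using dominated convergence gives $h^X(x)/n\to\sum_{\beta\le\alpha}p_\beta$. By (1), this sum lies in $[0,1]$. In particular, $p_0\ge0$.

For $\alpha>0$, fix $\gamma<\alpha$. Let $z=\omega_\gamma^X(n)$, and let $y$ be the bitwise sum of $x$ and $z$ modulo 2. Consider the differences
$$\Delta_\beta:=K_\beta^X(x)-K_\beta^X(x|y).$$

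- For $\beta=\alpha$, we have $K_\alpha^X(z)\approx0$. Hence $K_\alpha^X(x|y)\approx0$ and $\Delta_\alpha\approx n$.
- For $\beta\le\gamma$, we have $K_\beta^X(z)\approx n$ and $K_\beta^X(x|z)\ge K_\alpha^X(x|z)-O(1)\approx n$. So $K_\beta^X(yx)\approx K_\beta^X(zx)\approx2n$. Since $\ell(y)=n$, the chain rule gives $K_\beta^X(x|y)\approx n$, and $\Delta_\beta\approx0$.
- For all $\beta$, we have $|\Delta_\beta|\le n+O(\lg n)$, uniformly in $\beta$.

By subadditivity, (6) and dominated convergence,
$$0\le\limsup_{n\to\infty}\frac{h^X(x)-h^X(x|y)}n\le p_\alpha+\sum_{\gamma<\beta<\alpha}p_\beta.$$
If $\alpha$ is a successor, take $\gamma$ to be its predecessor, so that the last sum is empty. If $\alpha$ is a limit, the last sum tends to 0 as $\gamma$ increases to $\alpha$. In both cases $p_\alpha\ge0$. This completes the recursion.

The function $h-\sum_{\alpha<\delta}p_\alpha K_\alpha$ has rank $\delta$. By (5) and Lemma 16(i, ii), it is $\gamma$-null for all $\gamma<\delta$. So it is $\approx0$ on a cone, by Lemma 16(iii). We already know that $\sum_\alpha p_\alpha\le1$, and (1) forces equality. Finally, on any cone where such a representation holds, dominated convergence gives
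$$\lim_{n\to\infty}\frac{h^X(\omega_\alpha^X(n))}n=\sum_{\beta\le\alpha}p_\beta=:r_\alpha.\tag{7}$$
Two representations hold on a common cone, so they have the same $r_\alpha$ and hence the same weights. $\Box$

**Proof of Corollary 7.** Fix $X$ in the cone of Theorem 5(iii). Let $x=\omega_\alpha^X(n)$, and let $z$ be its description. By (7), $\ell(z)\le r_\alpha n+o(n)$. So $K_\beta^X(x|z)\ge(1-r_\alpha)n-o(n)$ for each $\beta\le\alpha$. Summing with the weights $p_\beta$ gives $h^X(x|z)\ge r_\alpha(1-r_\alpha)n-o(n)$. Hence every $r_\alpha$ is 0 or 1, and the first nonzero weight equals 1. $\Box$

## 9 Conclusions

Dominance alone does not single out Solomonoff's prior, since approximable priors can dominate more and more. Coherence does. On a cone and up to polynomial factors, $M$ is the only approximable prior that treats its background knowledge invariantly, trusts it, and obeys Bayes' rule. Without any computability requirement, the only further subadditive Borel solutions come from iterating the halting problem and taking geometric means.

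The proof obtains the base of the cone from Borel determinacy, and we have not bounded its complexity. The last example in Section 4 shows that, without it, a coherent approximable prior can differ from $M$ by more than a polynomial factor. In that example the factor is still $2^{o(n)}$. We leave open whether this is so for every coherent approximable prior.

## References

[AK00] C. J. Ash and J. Knight. *Computable Structures and the Hyperarithmetical Hierarchy*. Elsevier, 2000.

[Bar68] J. M. Barzdin. Complexity of programs to determine whether natural numbers not greater than $n$ belong to a recursively enumerable set. *Soviet Mathematics Doklady*, 9:1251–1254, 1968.

[BB15] P. Baudot and D. Bennequin. The homological nature of entropy. *Entropy*, 17:3253–3318, 2015.

[Hut05] M. Hutter. On generalized computable universal priors and their convergence. Technical Report IDSIA-05-05, arXiv:cs/0503026, 2005.

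[Hye41] D. H. Hyers. On the stability of the linear functional equation. *Proc. National Academy of Sciences*, 27:222–224, 1941.

[Kec95] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[KM18] T. Kihara and A. Montalbán. The uniform Martin's conjecture for many-one degrees. *Transactions of the AMS*, 370:9025–9044, 2018. arXiv:1608.05065.

[Lac75] A. H. Lachlan. Uniform enumeration operations. *Journal of Symbolic Logic*, 40:401–409, 1975.

[LBQF22] L. Lang, P. Baudot, R. Quax, and P. Forré. Information decomposition diagrams applied beyond Shannon entropy: A generalization of Hu's theorem. arXiv:2202.09393, 2022.

[Lee64] P. M. Lee. On the axioms of information theory. *Annals of Mathematical Statistics*, 35:415–418, 1964.

[LV97] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and its Applications*. Springer, 2nd edition, 1997.

[Mar68] D. A. Martin. The axiom of determinateness and reduction principles in the analytical hierarchy. *Bulletin of the AMS*, 74:687–689, 1968.

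[Mar75] D. A. Martin. Borel determinacy. *Annals of Mathematics*, 102:363–371, 1975.

[Mos09] Y. N. Moschovakis. *Descriptive Set Theory*. AMS, 2nd edition, 2009.

[Muc85] An. A. Muchnik. On the basic structures of the descriptive theory of algorithms. *Soviet Mathematics Doklady*, 32:671–674, 1985.

[Sch02] J. Schmidhuber. Hierarchies of generalized Kolmogorov complexities and nonenumerable universal measures computable in the limit. *International Journal of Foundations of Computer Science*, 13:587–612, 2002.

[She82] A. Shen. Axiomatic description of the entropy notion for finite objects. In *Logic and Methodology of Science*, Vilnius, 1982. In Russian.

[Sol64] R. J. Solomonoff. A formal theory of inductive inference: Parts 1 and 2. *Information and Control*, 7:1–22 and 224–254, 1964.

[SS88] T. A. Slaman and J. R. Steel. Definable functions on degrees. In *Cabal Seminar 81–85*, LNM 1333, pages 37–55. Springer, 1988.

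[Ste82] J. R. Steel. A classification of jump operators. *Journal of Symbolic Logic*, 47:347–358, 1982.

[Tav11] A. Taveneaux. Towards an axiomatic system for Kolmogorov complexity. arXiv:1102.0686, 2011.

[VS17] N. Vereshchagin and A. Shen. Algorithmic statistics: Forty years later. In *Computability and Complexity*, LNCS 10010, pages 669–737. Springer, 2017.

[Wad83] W. W. Wadge. *Reducibility and Determinateness on the Baire Space*. PhD thesis, University of California, Berkeley, 1983.

[ZL70] A. K. Zvonkin and L. A. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys*, 25(6):83–124, 1970.
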